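# Sampling All High Quality Solutions of Monotone Submodular Optimisation Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A submodular optimisation problem can have exponentially many high quality solutions. We show that their full diversity is available at the approximation ratio that is optimal for finding a single solution. For a monotone submodular function, a uniform or knapsack constraint and any threshold $\tau$, we construct in polynomial time a family that contains *every* solution of value at least $\tau$ and *only* solutions of value at least $(1-1/e-\varepsilon)\tau$. This family can be sampled exactly uniformly and counted to any relative accuracy. We then compute populations of any given size that have the same quality and whose entropy is within a factor $1-\varepsilon$ of the maximum at threshold $\tau$. Both results extend to $\gamma$-weakly submodular functions with ratio $1-e^{-\gamma}-\varepsilon$. These ratios are best possible.

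## 1 Introduction

Decision makers often want to see the range of good solutions before committing to one. For monotone submodular objectives, the quality attainable for one solution is well understood. It is less clear what diversity costs. One instance may have a single good solution, while another has exponentially many, spread over unrelated parts of the search space. A satisfactory algorithm should deliver as much diversity as the given instance has.

### 1.1 Related work

Under a uniform constraint, the greedy algorithm has ratio $1-1/e$ [18], and this is optimal [9]. The same ratio is attainable under a knapsack constraint [21]. For $\gamma$-weakly submodular functions and a uniform constraint, the optimal ratio is $1-e^{-\gamma}$ [4, 14].

Neumann, Bossek and Neumann [19] asked for diverse sets of solutions that all meet a quality threshold. They considered two measures: the number of solutions from which an algorithm samples, and the entropy of a population. Their diversifying greedy sampling spends all but a margin $m$ of the budget $B$ on a common greedy solution and spends the rest at random. Under a uniform constraint it samples from $\binom{n-B+m}{m}$ sets, even when all $\binom nB$ sets are optimal. Their evolutionary algorithm DIVEA then increases entropy, without an approximation guarantee. Do et al. [7] proved trade-offs between quality and total Hamming distance for greedy algorithms under matroid constraints.

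General frameworks for Hamming distance appear in [11, 12, 13]. The closest result to our entropy theorem is the bicriteria scheme of Gálvez et al. [11] for knapsack problems with linear profits.

If quality is ignored, knapsack solutions can be sampled and approximately counted [16, 8, 3]. For coverage and facility location functions on matroid bases, Djolonga, Jegelka and Krause [6] approximate the logarithm of a partition function within a constant factor. These results do not sample or count the solutions above a submodular threshold.

### 1.2 Our contribution

We give instance-by-instance guarantees for both measures of [19], under both of its constraints, for a class of functions containing the one studied there.

Our main result, Theorem 1, is a uniform sampler for a family that contains all solutions of value at least $\tau$. Every output has value at least $(1-e^{-\gamma}-\varepsilon)\tau$. No solution meeting the threshold is omitted, and none is less likely than any other output. As a consequence, we can compete with the $k$-th best solution for exponentially large $k$ (Corollary 1).

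Theorem 2 gives an approximation scheme for population entropy at the same quality. Theorem 3 shows that the loss in quality is necessary. For sampling, it remains necessary when solutions meeting the threshold are abundant and trivial to find.

Several ingredients are borrowed. Lemma 1 uses the Poisson argument of [2] with the exponential weighting of [10]. Guessing costly elements is standard [15]. Counting by maximum entropy distributions appears in [1, 20], and rejection sampling from a learned superset appears in [5]. Treating large populations by local search and small ones separately follows [11, 13]. The central new step is to learn an entropy upper bound on the number of solutions above the threshold, and to match it within a polynomial factor by solutions of guaranteed quality.

Sections 2 and 3 give definitions and common tools. Section 4 presents the sampler, Section 5 treats entropy, and Section 6 proves the lower bounds.

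## 2 Problem Formulation

Let $V$ have $n\ge3$ elements and let $f\colon 2^V\to\mathbb R_{\ge0}$ be monotone. Write $f(j\mid A)=f(A\cup\{j\})-f(A)$. We assume that $f$ is *$\gamma$-weakly submodular* for a given $\gamma\in(0,1]$, that is,
$$\sum_{j\in O}f(j\mid A)\ge\gamma\,\bigl(f(A\cup O)-f(A)\bigr)\qquad\text{for all }A,O\subseteq V.$$
Submodular functions have $\gamma=1$. By telescoping, the $\alpha_f$-submodular functions of [19] satisfy the condition with $\gamma=\alpha_f$. Put $\rho=1-e^{-\gamma}$ and fix $0<\varepsilon<\rho$.

For a vector $d$, let $d(X)=\sum_{j\in X}d_j$. Given positive costs $c_j$ and a budget $B$, define
$$\mathcal F=\{X\subseteq V: c(X)\le B\},\qquad L(\tau)=\{X\in\mathcal F: f(X)\ge\tau\}.$$
Unit costs give the uniform constraint.

A *population* $P=(P_1,\dots,P_\mu)$ is a list of solutions, with repetitions allowed. If $p_j$ is the fraction of its members containing $j$, its entropy is
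$$H(P)=\sum_{j\in V}\eta(p_j),\qquad \eta(p)=-p\ln p.$$
Let $H^*$ be the maximum entropy of a population of $\mu$ members of $L(\tau)$.

We access $f$ through a value oracle. We use real arithmetic and biased coins, and treat one-dimensional convex minimisation by bisection as exact. "With high probability" means with probability at least $1-2^{-n}$.

Given $\tau>0$, we replace $f$ in the proofs by $\min\{f/\tau,1\}$. This preserves weak submodularity, because $\sum_j\min\{y_j,r\}\ge\min\{\sum_jy_j,r\}$ for non-negative numbers. A feasible set is then called *good* if its value is $1$, and *acceptable* if its value is at least $\rho-\varepsilon$.

## 3 Testing and Thinning Fractional Solutions

We use parameters
$$0<\delta\le\varepsilon/22,\qquad K=\lceil 32/(\delta\varepsilon)\rceil,\qquad g\ge 6K/\delta,$$
where $g$ is an integer. An event is *likely* if it fails with probability at most $\varepsilon/32$. Since $(\delta m+K\lambda)^2\ge4\delta K\lambda m$, Chebyshev's inequality gives, for $\lambda,m\ge0$,
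$$\operatorname{Var}Z\le\lambda m\quad\Longrightarrow\quad |Z-\mathbb EZ|\le\delta m+K\lambda\ \text{ is likely}.\tag{1}$$

For $x\in[0,1]^V$, let $R(x)$ contain each $j$ independently with probability $x_j$. A pair $(a,b)$ is *valid* if $a(O)\ge b$ for every good set $O$.

**Lemma 1.** *There is a randomised procedure* Test$(x)$ *that, except with probability $\zeta$, does one of the following in time $\mathrm{poly}(n,1/\delta,\log(1/\zeta))$.*

- *It returns a valid pair $(a,b)\in[0,1]^V\times[0,1]$ with $a\cdot x\le b-8\delta$.*
- *It passes $x$, and $\Pr[f(R((1-\delta)x))\ge\rho-\varepsilon]\ge\varepsilon/2$.*

*Proof.* Put $u(t)=\mathbb Ef(R(tx))$ and $e_j(t)=\mathbb Ef(j\mid R(tx))$. By monotonicity,
$$u'(t)=\sum_jx_j\,\mathbb Ef\bigl(j\mid R(tx)\setminus\{j\}\bigr)\ge\sum_jx_je_j(t).$$
Every good $O$ satisfies $\sum_{j\in O}e_j(t)\ge\gamma(1-u(t))$. With $t_1=1-\delta$, the following pair is therefore valid:
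$$\bar a_j=\int_0^{t_1}e^{\gamma(t-t_1)}e_j(t)\,dt,\qquad \bar b=\int_0^{t_1}e^{\gamma(t-t_1)}\gamma(1-u(t))\,dt.$$
Moreover,
$$\bar b-\bar a\cdot x\ge\Bigl[e^{\gamma(t-t_1)}(1-u(t))\Bigr]_0^{t_1}\ge\rho-\delta-u(t_1).$$

Each entry of $(\bar a,\bar b)$ is the mean of a samplable variable in $[0,1]$. By Hoeffding's inequality, sampling gives estimates with $\bar a_j\le a_j\le\min\{1,\bar a_j+\delta/n\}$ and $\bar b-\delta\le b\le\bar b$. This pair is also valid. Return it if $b-a\cdot x\ge8\delta$, and pass otherwise. In the latter case $u(t_1)\ge\rho-11\delta\ge\rho-\varepsilon/2$. The probability bound follows from $f\le1$. ∎

We choose $\zeta$ so that all calls succeed with high probability, and assume from now on that they do.

Given $d\ge0$, order $V$ by non-increasing $d_j$, with ties broken in a fixed way. The *head* of a set with more than $g$ elements consists of its first $g$ elements. For a head $G$, let $U$ be the set of all elements of $V$ after the last element of $G$. A vector $x\in[0,1]^V$ *conforms* to $G$ if it is $1$ on $G$ and $0$ outside $G\cup U$. There are at most $n^g$ heads.

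**Lemma 2.** *Let $x$ conform to a head $G$ for $d$, and let $Y=R((1-\delta)x)$.*

1. *It is likely that $Y$ misses at least $3K$ elements of $G$.*
2. $\Pr[d(Y)>d\cdot x]\le\varepsilon/16$.
3. $\operatorname{Var}d(Y)\le2\delta(d\cdot x)^2$.

*Proof.* The number of missing elements has mean $\delta g\ge6K$ and variance at most $\delta g$. So (1) gives the first claim.

Let $d^*=\min_{j\in G}d_j$ and $D=\sum_{j\in U}d_jx_j$. Then $d(Y\cap U)$ has mean $(1-\delta)D$ and variance at most $d^*D$. It is therefore likely to be at most $D+Kd^*$. The missing elements of $G$ compensate for this excess, which proves the second claim.

Finally, $\operatorname{Var}d(Y)\le\delta\,d(G)^2+d^*D$ and $d^*\le d(G)/g\le\delta\,d\cdot x$. ∎

## 4 Uniform Sampling for Knapsack Constraints

In this section $\delta=\varepsilon/22$, $g=\lceil6K/\delta\rceil=O(\varepsilon^{-3})$ and $\ell=\ln n$. Heads refer to the costs $c$.

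### 4.1 Diversifying Tilted Sampling

Fix a head $G$ with $c(G)<B$. The head of every feasible set with more than $g$ elements has this property. For $w\ge0$, define
$$\Lambda(w)=\min_{\beta\ge0}\ \ln\sum_{G\subseteq X\subseteq G\cup U}e^{w(X)+\beta(B-c(X))}.$$
The term $X=G$ shows that the minimum is attained and that $\Lambda(w)\ge0$. For a minimiser $\beta$, let
$$\nu(X)=e^{w(X)+\beta(B-c(X))-\Lambda(w)}\qquad(G\subseteq X\subseteq G\cup U).$$
This is the law of $R(x)$, where $x=x(w)$ conforms to $G$ and
$$x_j=\frac1{1+e^{-z_j}},\qquad z_j=w_j-\beta c_j\qquad(j\in U).$$
Optimality of $\beta$ gives $c\cdot x\le B$ and $\beta(B-c\cdot x)=0$. Let $h(p)=\eta(p)+\eta(1-p)$. Taking the expectation of $\ln\nu(X)$ gives
$$\Lambda(w)=w\cdot x+\sum_{j\in U}h(x_j).\tag{2}$$

We also need a version of $\nu$ that leaves room in the budget. Put
$$U_0=\{j\in U:\beta c_j\le6\ell\},\qquad U_1=U\setminus U_0.$$
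Let $\nu'$ be the product distribution with marginals $x_j$ on $U_0$ and $(1-\delta)x_j$ elsewhere.

The algorithm uses the constants
$$\kappa=\frac{\delta^2}{18n^4},\qquad T=\Bigl\lceil\frac{2n}{\kappa\delta}\Bigr\rceil+1,\qquad J=\bigl\lceil\log_2(e^{3n/\delta}2^{n+1}n^K)\bigr\rceil.$$

**Algorithm 1: Diversifying Tilted Sampling (DTS)**

1. For each head $G$ with $c(G)<B$, start from $(w,\theta)=(0,0)$ and perform at most $T$ rounds.
   - If Test$(x(w))$ returns $(a,b)$, add $\kappa(a,b)$ to $(w,\theta)$.
   - Otherwise, if $w\cdot x(w)\ge(1-7\delta)\theta+1$, multiply $(w,\theta)$ by $1-\kappa$.
   - Otherwise, *keep* $G$: record $M_G=e^{\Lambda(w)-\theta}$, $\nu_G=\nu$ and $\nu_G'=\nu'$, and move to the next head.
2. Let $\phi_0$ be the indicator function of the good sets with at most $g$ elements. Put
$$\phi=\phi_0+\sum_{G\text{ kept}}M_G(\nu_G+\nu'_G),\qquad\Phi=\sum_X\phi(X).$$
If $\Phi=0$, return the empty family.
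3. For $r\in\{1,2^{-1},\dots,2^{-J}\}$, let $\mathcal D_r$ consist of the acceptable sets with $\phi(X)\ge r$. An *$r$-trial* draws $X$ from $\phi/\Phi$. It outputs $X$ with probability $r/\phi(X)$ if $X\in\mathcal D_r$, and fails otherwise.
4. Run $n^{O(g)}$ trials for each $r$. Return the family $\mathcal D=\mathcal D_r$ with the most successes.

**Theorem 1.** *DTS runs in time $n^{O(1/\varepsilon^3)}$. With high probability it returns a description of a family $\mathcal D$ with*
$$L(\tau)\subseteq\mathcal D\subseteq L\bigl((1-e^{-\gamma}-\varepsilon)\tau\bigr)$$
*and the following properties.*

1. *Membership in $\mathcal D$ can be decided in time $n^{O(1/\varepsilon^3)}$.*
2. *If $\mathcal D\neq\emptyset$, an exactly uniform member can be drawn in expected time $n^{O(1/\varepsilon^3)}$.*
3. *With high probability, $|\mathcal D|$ can be estimated within a factor $1\pm\zeta$ in time $n^{O(1/\varepsilon^3)}/\zeta^2$.*

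We first show that $\phi$ covers all good sets. We then show that its total mass is small enough for trials to succeed.

**Lemma 3.** *Every good set $O$ has $\phi(O)\ge1$. Every kept head has $M_G\ge e^{-3n/\delta}$.*

*Proof.* Both updates preserve validity of $(w,\theta)$. All its entries stay in $[0,\kappa T]\subseteq[0,3n/\delta]$, which gives the bound on $M_G$.

Good sets with at most $g$ elements are covered by $\phi_0$. Let $O$ be a larger good set, and consider the rounds for its head $G$. The potential
$$\Psi=(1-7\delta)\theta-\Lambda(w)$$
starts at a value of at least $-n$. It is never positive, because $\Lambda(w)\ge w(O)\ge\theta$. Keeping $\beta$ fixed and using Hoeffding's lemma, we get
$$\Lambda(w+d)\le\Lambda(w)+\ln\mathbb E_\nu e^{d(X)}\le\Lambda(w)+d\cdot x+\|d\|_1^2.$$
Hence the first kind of update raises $\Psi$ by at least
$$\kappa\bigl((1-7\delta)b-a\cdot x\bigr)-\kappa^2n^2\ge\kappa\delta/2.$$
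The second kind raises it by at least $\kappa-\kappa^2\|w\|_1^2\ge\kappa/2$.

After $T$ updates the potential would be positive, so $G$ is kept. Finally, $M_G\nu_G(O)=e^{w(O)-\theta+\beta(B-c(O))}\ge1$. ∎

**Lemma 4.** *For every kept head $G$,*
$$\nu'_G\bigl(\{X\text{ acceptable}: M_G\nu'_G(X)\le n^{30K}\}\bigr)\ge n^{-K}.$$

*Proof.* We omit the subscript $G$. Put $W=w\cdot x$ and $S_i=\sum_{j\in U_i}h(x_j)$ for $i=0,1$. By (2) and the stopping rule,
$$\ln M=S_0+S_1+W-\theta\le S_0+S_1-7\delta W+2.\tag{3}$$
A typical sample can miss the budget by far too much. We correct its cost along a monotone path of samples.

Let $c^*=\min_{j\in G}c_j$, let $\bar c=\max_{j\in U_0}c_j\le c^*$, and let $\hat c_j=c_j/\bar c$ for $j\in U_0$. If $U_0$ is empty, take $\bar c=0$. Note that $\beta\bar c\le6\ell$. For $s\in[-\delta,\delta]$, put
$$x_j(s)=\frac1{1+e^{-z_j-s\hat c_j}}\quad(j\in U_0),\qquad x_j(s)=(1-\delta)x_j\quad(j\notin U_0).$$
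Draw independent uniform $\xi_j\in(0,1)$ and let $X(s)=\{j:\xi_j\le x_j(s)\}$. These sets grow with $s$, they agree outside $U_0$, and $X(0)$ has law $\nu'$. On $U_0$, both $x_j(s)$ and $x_j(s)(1-x_j(s))$ are within a factor $e^{\delta}$ of their values at $s=0$. Define
$$Z(X)=\sum_{j\in U_0}\hat c_j(\mathbf 1_{j\in X}-x_j).$$
We identify seven likely events.

*Cost on $U_0$ (three events).* Let $m=e^{-\delta}\operatorname{Var}Z(X(0))$. Then $\mathbb EZ(X(0))=0$ and
$$\frac{d}{ds}\mathbb EZ(X(s))=\operatorname{Var}Z(X(s))\in[m,2m].$$
By (1), both $Z(X(\delta))\ge-2K$ and $Z(X(-\delta))\le2K$ are likely.

Divide $[-\delta,\delta]$ into $N=n^2K$ equal steps. A given element enters during a given step with probability at most $1/N$. Thus some step contains two entries with probability at most $n^2/N\le\varepsilon/32$. If no step does, $Z$ grows by at most $1$ per step. On these three events, some grid point $s$ has $|Z(X(s))|\le2K$.

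*Cost outside $U_0$ (two events).* As in Lemma 2, it is likely that at least $3K$ elements of $G$ are missing. It is also likely that the cost on $U_1$ is at most $\sum_{j\in U_1}c_jx_j+Kc^*$. At the grid point just found, we then have
$$c(X(s))\le c\cdot x+2K\bar c+Kc^*-3Kc^*\le B.$$

*Information on $U_0$ (one event).* Every $j\in U_0$ satisfies $w_j(1-x_j(\delta))\le12\ell$. Indeed, if $w_j>12\ell$, then $z_j\ge w_j/2$ and the product is at most $w_je^{-w_j/2}\le1$.

So the variance of $w(X(\delta)\cap U_0)$ is at most $12\ell$ times its mean. This mean is at most $e^\delta W_0$, where $W_0=\sum_{j\in U_0}w_jx_j\le W$. By (1) and $(1+\delta)e^\delta\le1+3\delta$, it is likely that
$$w(X(\delta)\cap U_0)\le W_0+3\delta W+12K\ell.$$
Let $I_i(X)$ be minus the logarithm of the $\nu'$-probability of the pattern $X\cap U_i$ on $U_i$. For $X=X(s)\subseteq X(\delta)$ at our grid point,
$$I_0(X)=S_0-\bigl(w(X\cap U_0)-W_0\bigr)+\beta\bar c\,Z(X)\ge S_0-3\delta W-24K\ell.\tag{4}$$

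*Information on $U_1$ (one event).* Let $j\in U_1$. If $x_j\le n^{-3}$, then $h(x_j)\le1/n$. Otherwise $z_j>-3\ell$, so $w_j>3\ell$ and
$$h(x_j)\le x_j(1+\ln(1/x_j))\le2w_jx_j.$$
Hence $S_1\le2W+1$.

By concavity of $h$, the mean $m_1=\mathbb EI_1$ is at least $(1-\delta)S_1$. For $y\in[0,1]$ we have $y\ln^2y\le3\ell\,\eta(y)+9\ell^2n^{-3}$, as one sees by comparing $y$ with $n^{-3}$. Summing the second moments of the independent terms of $I_1$ gives $\operatorname{Var}I_1\le3\ell(m_1+1)$. By (1), it is likely that
$$I_1\ge(1-\delta)m_1-\delta-3K\ell\ge S_1-4\delta W-4K\ell.\tag{5}$$

*Conclusion.* We have $-\ln\nu'(X)\ge I_0(X)+I_1(X)$. So (3), (4) and (5) give $M\nu'(X(s))\le n^{30K}$.

The marginals of $X(-\delta)$ are at least $(1-\delta)x$, and $x$ passed Test. With probability at least $\varepsilon/2$, all sets $X(s)$ therefore have value at least $\rho-\varepsilon$. The seven likely events fail with total probability less than $\varepsilon/4$.

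Let $\mathcal E$ be the family of acceptable sets with $|Z(X)|\le2K$ and $M\nu'(X)\le n^{30K}$. With probability at least $\varepsilon/4$, some grid point has $X(s)\in\mathcal E$. Thus one fixed grid point has this property with probability at least $\varepsilon/(4N+4)$. The law of that $X(s)$ has density $e^{sZ}/\mathbb E_{\nu'}e^{sZ}$ with respect to $\nu'$. By Jensen's inequality, the density is at most $e^{2\delta K}$ on $\mathcal E$. Consequently
$$\nu'(\mathcal E)\ge\frac{\varepsilon e^{-2\delta K}}{4N+4}\ge n^{-K},$$
where the last step uses $K\ge704/\varepsilon^2$ and $2\delta<1/10$. ∎

*Proof of Theorem 1.* By Lemma 3, every $\mathcal D_r$ satisfies both inclusions. The function $\phi$ consists of an explicit list and at most $2n^g$ weighted product distributions. So we can evaluate $\phi$, compute $\Phi$ and run a trial in time $n^{O(g)}$.

An $r$-trial outputs each member of $\mathcal D_r$ with probability exactly $r/\Phi$. Its success probability is
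$$A_r=r|\mathcal D_r|/\Phi.$$
It suffices to show that $\max_rA_r\ge n^{-O(g)}$ whenever $\Phi>0$. Step 4 then selects such an $r$ with high probability. Repeated trials give uniform samples, and their success frequency estimates $|\mathcal D_r|$.

One summand in the definition of $\phi$ has mass at least $\Phi/(n^g+1)$. If it is $\phi_0$, then $A_1\ge1/(n^g+1)$. Otherwise, some kept head has $2M_G\ge\Phi/(n^g+1)$.

From the family in Lemma 4, remove the sets with $\nu'_G(X)<2^{-n-1}n^{-K}$. Mass at least $n^{-K}/2$ remains. By Lemma 3, each remaining set has $M_G\nu'_G(X)\ge2^{-J}$. Assign it to the largest listed $r$ with $r\le M_G\nu'_G(X)$. Then $X\in\mathcal D_r$ and $M_G\nu'_G(X)\le n^{30K}r$.

Some $r$ receives mass at least $n^{-K}/(2J+2)$. For this value,
$$r|\mathcal D_r|\ge\frac{M_G\,n^{-31K}}{2J+2},$$
and so $A_r\ge n^{-O(g)}$. ∎

### 4.2 Prescribing the Number of Solutions

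A user may specify the number of solutions instead of the threshold. Let $f_k$ be the $k$-th largest value of the original function on $\mathcal F$, counted with multiplicity.

**Corollary 1.** *Given $k\le|\mathcal F|$ in binary and $\zeta\in(0,1)$, we can construct with high probability, in time $n^{O(1/\varepsilon^3)}/\zeta^2$, a uniform sampler for at least $(1-\zeta)k$ feasible sets, each of value at least $(\rho-2\varepsilon)f_k$.*

*Proof.* For any $X$, let $v$ be the largest value of a subset of $X$ with at most one element. Then $v\le f(X)\le(1+n/\gamma)v$. Since $\gamma>\varepsilon$, a list of $\mathrm{poly}(n/\varepsilon)$ thresholds approximates every positive value of $f$ from below within a factor $1+\varepsilon$.

Run DTS for each threshold and estimate $|\mathcal D|$ within a factor $1\pm\zeta/2$. Choose the largest threshold whose estimate is at least $(1-\zeta/2)k$. Its family has at least $(1-\zeta)k$ members. If $f_k>0$, a threshold in $[f_k/(1+\varepsilon),f_k]$ qualifies, which gives the quality bound. If none qualifies, then $f_k=0$, and we sample from $\mathcal F$ by applying DTS to a constant function. ∎

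## 5 Entropy-Based Diversity Optimisation

A uniform sample need not maximise $H$, since most solutions may lie in one cluster. We therefore optimise the population directly.

**Theorem 2.** *For every fixed $\varepsilon$, there is a randomised algorithm with running time polynomial in $n$ and $\mu$ and the following guarantee. If $L(\tau)\ne\emptyset$, it returns with high probability a population $P$ of $\mu$ feasible sets with*
$$f(P_i)\ge(1-e^{-\gamma}-\varepsilon)\tau\quad(1\le i\le\mu),\qquad H(P)\ge(1-\varepsilon)H^*.$$

We assume $\varepsilon\le1/4$ and prove $H(P)\ge(1-4\varepsilon)H^*$. Rescaling $\varepsilon$ gives the theorem. Theorem 1 handles $\mu=1$, so let $\mu\ge2$. From $\eta(p)\ge p(1-p)$ we get
$$\eta(m/\mu)\ge\frac1{2\mu}\qquad(m=1,\dots,\mu-1).\tag{6}$$

**Lemma 5.** *Let $Q\subseteq[0,1]^D$ be an explicitly given polytope. Let $x^1,\dots,x^k\colon Q\to[0,1]^V$ be linear maps with $0/1$ coefficients, and let $\psi$ be linear with coefficients in $[-1,1]$. Suppose that, for some $y^*\in Q$, every $x^i(y^*)$ is the indicator vector of a good set. In time polynomial in the input size, $1/\delta$ and $1/\xi$, we can find $y\in Q$ such that $\psi(y)\ge\psi(y^*)-\xi$ and every $x^i(y)$ passes* Test.

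*Proof.* For each $v$ on a grid of spacing $\xi$ in $[-D,D]$, start from a point $y$ of $Q_v=\{y\in Q:\psi(y)\ge v\}$. Whenever Test$(x^i(y))$ returns $(a,b)$, replace $y$ by its Euclidean projection onto $Q_v\cap\{a\cdot x^i\ge b\}$. This moves $y$ by at least $\delta/(n\sqrt D)$.

If $y^*\in Q_v$, each projection reduces $\|y-y^*\|_2^2$ by at least $\delta^2/(n^2D)$. All tests then pass within $n^2D^2/\delta^2$ projections. Abandon $v$ if this limit is exceeded or an empty polytope occurs. Return the point found for the largest successful $v$. ∎

### 5.1 Guided Mutation for Large Populations

When all other members are fixed, $H$ is an affine function of one member's indicator vector. The next lemma provides a mutation operator for such functions. Write $d^+$ and $d^-$ for the positive and negative parts of $d$.

**Lemma 6.** *Suppose a good set exists. Given $d\in[-1,1]^V$ and $\xi>0$, we can find with high probability, in time polynomial in $n$ and $1/\xi$, an acceptable $X$ such that every good $O$ satisfies*
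$$d(X)\ge(1-2\varepsilon)d^+(O)-d^-(O)-\xi.$$

*Proof.* Take $\delta=\varepsilon^3/22$ and $g=\lceil6K/\delta\rceil$. Let $O$ maximise the right-hand side. If $|O|\le g$, enumeration suffices.

Otherwise, guess the heads of $O$ for $c$, $d^+$ and $d^-$. Apply Lemma 5 to the vectors $x$ that conform to all three heads and satisfy $c\cdot x\le B$. Use the objective $(1-2\varepsilon)d^+\cdot x-d^-\cdot x$, and draw $Y=R((1-\delta)x)$ from the result.

By Lemma 2, the inequalities $c(Y)\le B$ and $d^-(Y)\le d^-\cdot x$ fail with total probability at most $\varepsilon/8$. By its variance bound, $d^+(Y)\ge(1-2\varepsilon)d^+\cdot x$ fails with probability at most $2\delta/\varepsilon^2\le\varepsilon/8$. Since $x$ passed Test, $Y$ has all required properties with probability at least $\varepsilon/4$. Repeat for every guess, and keep the acceptable set of largest $d$-value. ∎

*Proof of Theorem 2 for $\mu>e^{2/\varepsilon}$.* As in DIVEA, we replace one member at a time. Start with $\mu$ copies of an acceptable set and put $\xi=\varepsilon/(4\mu^2)$.

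Let $m_j=\mu p_j$ and $\Delta(m)=\eta(m/\mu)-\eta((m-1)/\mu)$. For member $i$, set $d^i_j=\Delta(m_j)$ if $j\in P_i$, and $d^i_j=\Delta(m_j+1)$ otherwise. Replacing $P_i$ by $X$ changes $H$ by $d^i(X)-d^i(P_i)$. Apply Lemma 6 to $d^i$, and make the replacement if it gains at least $\xi$. Stop when no member is improved. There are at most $n/\xi$ replacements, and repetition makes all calls succeed with high probability.

Let $m_j^*$ be the element counts of an optimal good population, and let $\chi(t)=(1-2\varepsilon)t^+-t^-$. At termination, every $i$ and every good $O$ satisfy $d^i(P_i)\ge\sum_{j\in O}\chi(d^i_j)-2\xi$. Sum over $i$ and average over the optimal population:
$$\sum_jm_j\Delta(m_j)\ge\sum_jm^*_j\,\frac1\mu\sum_i\chi(d^i_j)-2\mu\xi.\tag{7}$$
Here and below, terms with coefficient zero are omitted. Define
$$\sigma_j=\begin{cases}\Delta(m_j+1)&\text{if }p_j\le1/2,\\ p_j\Delta(m_j)+(1-p_j)\Delta(m_j+1)&\text{if }p_j>1/2.\end{cases}$$
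Then $\frac1\mu\sum_i\chi(d^i_j)\ge\chi(\sigma_j)$. In the first case this holds because $\Delta$ decreases and $\chi$ increases. In the second case all $d^i_j$ are negative, and equality holds. Also, $m^*_j\chi(\sigma_j)=m'_j\sigma_j$ for some $m'_j\in\{(1-2\varepsilon)m_j^*,\,m_j^*\}$.

Let $\tilde\eta$ be the piecewise linear interpolation of $m\mapsto\eta(m/\mu)$ on $[0,\mu]$. It is concave and non-negative, and $\sigma_j$ is a supergradient at $m_j$. Hence
$$(1-2\varepsilon)\tilde\eta(m_j^*)\le\tilde\eta(m'_j)\le\eta(p_j)+(m'_j-m_j)\sigma_j.$$
Summing and using (7), we obtain
$$(1-2\varepsilon)H^*\le H(P)+\sum_jm_j\bigl(\Delta(m_j)-\sigma_j\bigr)+\frac{\varepsilon}{2\mu}.\tag{8}$$

For $0<m<\mu$, with $0\ln0=0$,
$$m\bigl(\Delta(m)-\Delta(m+1)\bigr)=\frac m\mu\Bigl[(m+1)\ln\bigl(1+\tfrac1m\bigr)+(m-1)\ln\bigl(1-\tfrac1m\bigr)\Bigr]\le\frac2\mu.$$
The $j$-th summand in (8) vanishes if $p_j\in\{0,1\}$. If $0<p_j\le1/2$, it is at most $2/\mu\le2\eta(p_j)/\ln\mu$. If $p_j>1/2$, it is at most $2(1-p_j)/\mu\le4\eta(p_j)/\mu$. In every case it is at most $\varepsilon\eta(p_j)$.

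By (6), either $H^*=0$ or $H^*\ge1/(2\mu)$. Thus $(1+\varepsilon)H(P)\ge(1-3\varepsilon)H^*$, as required. ∎

### 5.2 Correlated Rounding for Small Populations

For small $\mu$ we round all members together. Each is acceptable only with constant probability, and these events could exclude one another. A little independent noise prevents this.

We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [17] in the following form. Let $Y$ have a product distribution on a finite space. Obtain $Y'$ by resampling each coordinate independently with probability $\delta$. If $\mathcal A$ and $\mathcal B$ both have probability at least $\alpha$, then
$$\Pr[Y\in\mathcal B,\ Y'\in\mathcal A]\ge\alpha^{2/(1-\sqrt{1-\delta})}\ge\alpha^{4/\delta}.\tag{9}$$

*Proof of Theorem 2 for $2\le\mu\le e^{2/\varepsilon}$.* Put $\delta=\varepsilon/(22\mu)$, $\alpha=\min\{\varepsilon/4,1/(2\mu)\}$ and $q=\alpha^{4/\delta}$. Take the least integer $g\ge6K/\delta$ with
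$$\frac{g\delta}{2\mu}\ge\frac4{\varepsilon^2q^\mu}.$$
This integer is bounded in terms of $\varepsilon$.

Let $(O_1,\dots,O_\mu)$ be an optimal good population. Call $i$ *large* if $|O_i|>g$. Guess the cost head of $O_i$ for each large $i$, and guess $O_i$ itself for the other indices. If no index is large, we are done.

Introduce variables $y_{j,I}\ge0$ for $j\in V$ and $I\subseteq\{1,\dots,\mu\}$, with $\sum_Iy_{j,I}=1$. Put $x^i_j=\sum_{I\ni i}y_{j,I}$. For large $i$, require that $x^i$ conforms to its head and that $c\cdot x^i\le B$. For other $i$, require that $x^i$ is the indicator vector of $O_i$. Lemma 5 gives a point $y$ for which every $x^i$ passes Test and
$$\sum_{j,I}y_{j,I}\,\eta(|I|/\mu)\ge H^*-1.$$

Each element $j$ independently draws an index set $I$ with probability $y_{j,I}$ and joins those members. For each large $i$, delete each element independently with probability $\delta$. This gives a set $Y_i$ distributed as $R((1-\delta)x^i)$. Resample each of its coordinates independently with probability $\delta$ to obtain $P_i$. The other members remain equal to $O_i$.

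*Quality.* By Lemmas 1 and 2, each large $P_i$ is acceptable with probability at least $\varepsilon/4$. Let $\mathcal B_i$ be the set of values of $Y_i$ given which $P_i$ is acceptable with probability less than $q$. By (9), $\Pr[Y_i\in\mathcal B_i]<\alpha$. With probability at least $1/2$, no $Y_i$ lies in $\mathcal B_i$. The resamplings are independent, so all members are acceptable with probability at least $q^\mu/2$.

*Entropy.* The entropy is a sum of independent variables in $[0,1]$, one for each element. Let $m$ be its mean. Independently of its index set, an element escapes all deletions and resamplings with probability at least $1-2\mu\delta$. Hence $m\ge(1-\varepsilon)H^*-1$.

An element in the head of a large $i$ belongs to $P_i$ with probability $1-\delta$, independently of its other memberships. So it lies in some but not all members with probability at least $\delta$. By (6),
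$$m\ge\frac{g\delta}{2\mu}\ge\frac4{\varepsilon^2q^\mu}.$$
In particular $1\le\varepsilon m$, and therefore $m\ge(1-2\varepsilon)H^*$. Chebyshev's inequality gives $\Pr[H(P)<(1-\varepsilon)m]\le q^\mu/4$.

With probability at least $q^\mu/4$, all members are acceptable and $H(P)\ge(1-3\varepsilon)H^*$. Repeat for every guess, and return the acceptable population of largest entropy. ∎

## 6 Limitations of Efficient Diversification

One might hope to avoid the loss in quality when the threshold is far below the optimum. The second part of the next theorem rules this out for sampling.

**Theorem 3.**

1. *For each fixed $\gamma$, no algorithm with polynomially many value queries satisfies Theorem 1 or 2 with a constant quality ratio above $1-e^{-\gamma}$.*
2. *Fix $\varepsilon\in(0,1/e)$ and $\lambda\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples uniformly from a family between $L(\tau)$ and $L((1-1/e+\varepsilon)\tau)$. This holds for weighted coverage under a uniform constraint, even given the promises $\tau\le\lambda\max_{X\in\mathcal F}f(X)$ and $|L(\tau)|\ge|\mathcal F|^{1-\lambda}$.*
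3. *Unless $\mathrm{NP}=\mathrm{RP}$, the entropy guarantee of Theorem 2 cannot be strengthened to $H(P)\ge H^*$.*

*Proof.* For part 1, run the algorithm on a sufficiently fine list of thresholds, as in Corollary 1, and take the best output. This beats the ratio $1-e^{-\gamma}$ by a constant under a uniform constraint. Harshaw et al. [14] show that polynomially many value queries cannot do so.

For part 2, we use Feige's theorem [9]. Given $m$ sets and $B\le m$, it is NP-hard to distinguish whether some $B$ sets cover the universe, or any $B$ sets cover at most a fraction $1-1/e+\varepsilon/2$.

Give the universe total weight $1$. Put $\omega=\varepsilon\lambda/2$ and make $C=\lceil(8m)^{1/\omega}\rceil$ copies of each set. Add $B$ special sets, each covering a private item of weight $1/(\lambda B)$. Take $\tau=1$. The special sets together have value $1/\lambda$, so the first promise holds.

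If a full cover exists, then $|L(1)|\ge C^B$. Since $|\mathcal F|\le(3mC)^B$, the second promise holds too. The number of feasible solutions with at least $\omega B$ special sets is at most
$$2^B(mC+1)^{(1-\omega)B}\le(4m)^BC^{(1-\omega)B}\le C^B/2.$$
With probability at least $1/2$, a sample therefore obtains less than $\varepsilon/2$ from special sets. Its other sets then cover more than a fraction $1-1/e+\varepsilon/2$ of the universe. This distinguishes the two cases with one-sided error.

Part 3 follows the reduction from Partition in [11]. Take $f\equiv\tau=1$, $\mu=2$ and $B=c(V)/2$. A feasible population has entropy $n\eta(1/2)$ exactly when its members partition $V$ into two parts of equal cost, and every other population has less. ∎

## 7 Conclusions

Under uniform and knapsack constraints, diversity requires no loss in approximation ratio beyond an arbitrarily small constant. At the optimal ratio, we can sample uniformly from a family containing all solutions above a threshold, count that family, and compute populations of nearly maximum entropy.

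The algorithms establish what is possible in polynomial time and are not practical as stated. The exponent is $O(\varepsilon^{-3})$ for sampling and much larger for the entropy of small populations. Whether polynomial dependence on $1/\varepsilon$ is possible for sampling remains open.
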